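# Linear inequalities require linearly many least-squares solves, even for randomized methods

Claude

*Autonomous unpublished manuscript*

**Abstract** Newton-type methods replace a system of equalities and inequalities by a sequence of weighted least-squares problems. We determine, up to a constant factor, how many such problems are needed to solve a linear system of this kind exactly. In our model a real $p\times q$ matrix is accessed only through exact least-squares solves, and all other computation is free. The weight matrices may be diagonal, or dense but within a prescribed spectral factor of a diagonal matrix. The number of solves needed is of order $\min\{p,q\}$, even for randomized methods and even for deciding solvability. Thus no method improves by more than a constant factor on reading the whole matrix. The lower bound concerns exact or exponentially accurate solutions.

**Keywords** Equalities and inequalities; Newton-type methods; Weighted least squares; Finite termination; Oracle complexity; Randomized algorithms

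**AMS 2010 subject classifications** 65K05, 90C05, 90C60

## 1. Introduction

We study the system

$$b^-\le Ax\le b^+,\qquad x\ge 0, \tag{1}$$

where $A$ is a real matrix and rows with $b_i^-=b_i^+$ are equalities. It is the affine case of the problem treated by Gu and Wang [9]. Following Dennis, El-Alem and Williamson [4], they select the violated inequalities by a 0-1 diagonal matrix and compute steps from the resulting quadratic model. A non-monotone filter decides which steps are accepted. Han's finite method [3, 10] and interior point methods also work by solving reweighted least-squares problems. A consistent set of linear equalities needs only one such solve. We ask how many solves the inequalities cost when the weights, the right-hand sides and the acceptance rule are chosen in the best possible way.

For $m$ inequalities and accuracy $\epsilon$, path following uses $O(\sqrt m\log(1/\epsilon))$ solves [14]. The randomized method of Lee and Sidford [12] replaces $m$ by the rank, up to logarithmic factors. Lower bounds are known for particular families of interior point methods [1, 6, 17]. Bounds for arbitrary methods are known when only matrix-vector products are allowed [2, 5, 11, 13, 15], and those in [2, 5, 15] cover randomized methods. However, the hard problems of [2, 5, 13, 15] are linear equations or quadratic minimizations, which one exact solve disposes of. We know of no published lower bound for arbitrary methods that may use such solves.

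We prove a linear lower bound in the model of Section 2. For large $n$ there is a distribution of solvable systems (1) with $A\in\mathbb R^{n\times 4n}$ on which every randomized method needs $n/50$ solves to find a solution with probability $1/2$. Deciding solvability also needs a linear number of solves. Since $n$ solves reveal $A$, these bounds have the optimal order. They hold even if $A$ is known in advance to very high precision.

The hard system has a hidden sparse solution whose entries lie on widely separated scales. We show that a solve uncovers only a bounded number of scales on average. Two difficulties arise. The conditional law of $A$ after a solve contains a Jacobian factor, which we show to be almost constant. Also, the vector returned by a solve depends on the hidden solution, so it might follow that solution through many scales. A rank argument excludes this.

Several ingredients come from earlier work. Conditioning a random matrix on observed products is the method of [2]. Separated scales are used for lower bounds in [1]. The link between sparse nonnegative solutions and neighborly polytopes is that of Donoho and Tanner [7]. Lemma 2 is a form of the boundedness of scaled projections [16].

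Section 2 describes the model and the hard systems. Section 3 analyzes what the queries reveal. Section 4 proves the lower bounds, and Section 5 discusses their scope.

**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm, $e_j$ is a coordinate vector, and $a_j$ is column $j$ of $A$. For a list $J$ of indices, possibly with repetitions, $A_J$ is the matrix with these columns. $P_Y$ is the orthogonal projector onto $Y$, and $v_-=\max\{-v,0\}$ componentwise.

## 2. The query model and the hard systems

Fix $M\ge1$. A symmetric matrix $W$ is *$M$-diagonal* if $D/M\preceq W\preceq MD$ for some diagonal $D\succeq0$. Every nonnegative diagonal matrix qualifies, however widely its entries vary.

Let $A\in\mathbb R^{n\times N}$. For $x\in\mathbb R^N$ and $y\in\mathbb R^n$ write

$$\xi=(x,Ax),\qquad \eta=(A^Ty,-y).$$

A *query* consists of a partition $(E,F)$ of $\{1,\dots,N+n\}$, an $M$-diagonal matrix $W$ indexed by $F$, and a vector $h$. The *answer* is the pair $(\xi,\eta)$ satisfying

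$$\xi_E=h_E,\qquad W\xi_F+\eta_F=h_F. \tag{2}$$

If this square linear system in $(x,y)$ is singular, the answer is the word "singular". Equations (2) are the optimality conditions of

$$\min\ \tfrac12\xi_F^TW\xi_F-h_F^T\xi_F\quad\text{subject to}\quad \xi_E=h_E .$$

One query therefore gives an equality constrained Gauss-Newton, Levenberg-Marquardt or primal-dual interior point step. A positive definite term $x^THx$ with condition number at most $M$ may be added. Taking $E=\{1,\dots,N\}$ and $W=0$ gives the products $Ax$ and $A^Ty$ for any chosen $x,y$.

A *method* receives $b^-$ and $b^+$, makes at most $T$ queries and produces an output. Its queries and output may be any measurable functions of these data, its random bits and the earlier answers. Line searches, filters, non-monotone rules and memory are thus unrestricted. A trust region subproblem is charged for the linear systems and products used to solve it.

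From now on $n$ exceeds a sufficiently large absolute constant, and

$$N=4n,\quad k=\lfloor (n-1)/2\rfloor,\quad \chi=\max\{M,2^{n^3}\},\quad \sigma_t=\chi^{-13t},\quad \delta=\chi^{-30k},\quad \nu=\delta^k\chi^{-3}.$$

Let $A_0=(j^{\,i-1})_{i\le n,\,j\le N}$. Let $\mathcal Q$ be the open cube of matrices whose entries differ from those of $A_0$ by less than $\chi^{-4}$.

**Construction 1**

All the following choices are independent.

1. Choose $A$ uniformly in $\mathcal Q$.
2. For $l=1,\dots,k$, choose $j_l$ uniformly in $\{1,\dots,N\}$ and $\theta_l$ uniformly in $[1,2]$. We call $(j_l,\theta_l)$ *layer $l$*.
3. In the *search version* put $\varsigma=1$. In the *decision version* choose $\varsigma=\pm1$ uniformly. Set
$$x^*=\sum_{l<k}\delta^l\theta_le_{j_l}+\varsigma\,\delta^k\theta_ke_{j_k}.$$
4. Choose $s$ uniformly in $[0,\nu]^n$ and put $b=Ax^*+s$.

The system to be solved is

$$b_i-\nu\le (Ax)_i\le b_i\quad(i=1,\dots,n),\qquad x\ge0. \tag{3}$$

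If $\varsigma=1$, then $x^*$ solves (3). The method may know the construction, including $A_0$.

## 3. Information revealed by the queries

**Lemma 1.** *Every $A\in\mathcal Q$ satisfies $\|A\|\le\chi$ and has the following properties.*

(a) *If $|I|=N$, then $\|x\|\le\chi\|(x,Ax)_I\|$ and $\|y\|\le\chi\|(A^Ty,-y)_{I^c}\|$ for all $x,y$.*

(b) *If $|S|\le k$, then $\|v\|\le\chi\big(\|Av\|+\|(v_{S^c})_-\|\big)$ for all $v\in\mathbb R^N$.*

(c) *For every linear map $\Lambda$ from $\mathbb R^n$ to a Euclidean space, at least $3n$ indices $j$ satisfy $\|\Lambda a_j\|\ge\chi^{-2}\|\Lambda\|$.*

*Proof*
Every square submatrix of $A_0$ is a generalized Vandermonde matrix with distinct positive nodes. Its determinant is therefore a nonzero integer, of absolute value at most $n!N^{n^2}$. By Cramer's rule, (a) holds for $A_0$ with constant $2^{O(n^2\log n)}$.

For (b), let $g_j=\prod_{i\in S}(j-i)^2$. This polynomial has degree at most $n-1$, so $g=A_0^Ty$ with $\|y\|\le(N+1)^{2k}$. It vanishes on $S$, and $1\le g_j\le N^{2k}$ elsewhere. Hence

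$$\sum_{j\notin S}|v_j|\le y^TA_0v+2\sum_{j\notin S}g_j(v_j)_-.$$

Now apply (a), with $I$ consisting of $S^c$ and $|S|$ rows. This gives (b) for $A_0$, again with constant $2^{O(n^2\log n)}$.

These constants and $\|A_0\|$ are at most $\chi/2$, while $\|A-A_0\|\le1/\chi$. The norm bound, (a) and (b) follow for $A$.

For (c), take a unit vector $z$ such that $y=\Lambda^Tz$ has norm $\|\Lambda\|$. By (a), at most $n-1$ indices satisfy $|a_j^Ty|<\|y\|/(\chi\sqrt n)$. Since $\|\Lambda a_j\|\ge|a_j^Ty|$, the claim follows. □

For a fixed query and $(\alpha,\beta)\in\mathbb R^N\times\mathbb R^n$, consider the forced system

$$\dot\xi_E=0,\quad W\dot\xi_F+\dot\eta_F=0,\qquad \dot\xi=(\dot x,A\dot x+\beta),\quad\dot\eta=(A^T\dot y+\alpha,-\dot y). \tag{4}$$

**Lemma 2.** *A query is either singular for all $A\in\mathcal Q$ or nonsingular for all $A\in\mathcal Q$. In the second case there is $\lambda>0$, depending only on the query, such that the solution of (4) satisfies*

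$$\big(\lambda\|\dot x\|^2+\lambda^{-1}\|\dot y\|^2\big)^{1/2}\le5\chi^3\big(\lambda^{-1}\|\alpha\|^2+\lambda\|\beta\|^2\big)^{1/2}. \tag{5}$$

*Proof*
Let $d_i$, $i\in F$, be the diagonal entries of a matrix $D$ associated with $W$, and put $d_i=\infty$ on $E$. If $|E|>N$, some nonzero $\eta$ is supported on $E$. If more than $n$ of the $d_i$ vanish, some nonzero $\xi$ is supported on their indices. In both cases (2) is singular for every $A$.

Otherwise there are a set $I\supseteq E$ of size $N$ and a number $\lambda\in(0,\infty)$ with $d_i\ge\lambda$ on $I$ and $d_i\le\lambda$ on $I^c$. Denote the left side of (5) by $Z$, and the square root on the right by $P$. Any solution of (4) satisfies

$$\dot\xi_F^TW\dot\xi_F=-\dot\xi^T\dot\eta=\beta^T\dot y-\alpha^T\dot x\le ZP .$$

We have $D\preceq MW$, $\operatorname{range}W=\operatorname{range}D$ and $WD^+W\preceq MW$, where $D^+$ is the pseudoinverse. Therefore

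$$\lambda\|\dot\xi_I\|^2\le MZP,\qquad \lambda^{-1}\|\dot\eta_{I^c}\|^2\le MZP.$$

Lemma 1(a) gives $\|\dot x\|\le\chi(\|\dot\xi_I\|+\|\beta\|)$ and $\|\dot y\|\le\chi(\|\dot\eta_{I^c}\|+\|\alpha\|)$. Thus $Z^2\le2\chi^2(2MZP+P^2)$, which implies (5) because $M\le\chi$. Taking $P=0$ proves nonsingularity. □

Fix a method. Its *history* $H_t$ consists of its random bits, the vector $b$ and the first $t$ answers. Let $X_t$ and $Y_t$ be the spans of the vectors $x$ and $y$ in these answers. Both have dimension at most $t$. The matrices that reproduce all observed products form an affine space $\mathcal A_t$, with direction space

$$\mathcal L_t=\{B:\ BX_t=0,\ B^TY_t=0\}.$$

Write $\omega$ for the layers together with $\varsigma$.

**Lemma 3.** *Let $t\le k$. Given $H_t$, the pair $(A,\omega)$ has a density with respect to the product of Lebesgue measure on $\mathcal A_t$ and the original law of $\omega$. This density is proportional to*

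$$\pi_t(A)\cdot 1[A\in\mathcal Q]\cdot 1\big[b-Ax^*\in[0,\nu]^n\big], \tag{6}$$

*where $\pi_t>0$ and $\pi_t(A)\le1.01\,\pi_t(A')$ for all $A,A'\in\mathcal A_t\cap\mathcal Q$.*

*Proof*
For $t=0$, (6) holds with $\pi_0=1$. We proceed by induction. Given $H_t$, the next query is fixed. A singular query reveals nothing, by Lemma 2.

Otherwise the answer is a real analytic function $G(A)$ on the convex, relatively open set $\mathcal A_t\cap\mathcal Q$. Suppose that $G(A)$ contains $x$ and $y$. A matrix $A'$ in this set gives the same answer exactly when $A'x=Ax$ and $A'^Ty=A^Ty$. Hence the level set of $G$ through $A$ is $\mathcal A_{t+1}\cap\mathcal Q$.

Let $U_A$ be the linear map $(\alpha,\beta)\mapsto(\dot\xi,\dot\eta)$ defined by (4). It is injective. Differentiating (2) gives

$$DG(A)=U_A\circ L,\qquad L(B)=(B^Ty,Bx),\quad B\in\mathcal L_t .$$

The map $L$ is the same at all points of a level set, and so is the rank of $DG$. By analyticity this rank is maximal outside a null set. On the set of maximal rank, the constant rank theorem and the coarea formula [8, §3.2] apply. They show that conditioning on $G$ divides the density by $J(A)$, the product of the nonzero singular values of $DG(A)$.

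Let $A$ and $A'$ lie in one level set of maximal rank. Comparing their systems (4) gives $U_{A'}=U_A(\mathrm{Id}+R)$, where

$$R(\alpha,\beta)=\big((A'-A)^T\dot y,\ (A'-A)\dot x\big)$$

and $(\dot x,\dot y)$ solves (4) for $A'$. In the norm on the right side of (5), the operator $R$ has norm at most $5\chi^3\|A'-A\|\le20n/\chi$.

By the constant rank theorem, the range of $DG$ is locally constant along the level set. The level set is convex, so this range is constant. Since $U_A$ is injective, $\mathrm{Id}+R$ maps $\operatorname{range}L$ onto itself. Consequently

$$J(A')/J(A)=\big|\det(\mathrm{Id}+R)|_{\operatorname{range}L}\big|\le(1+20n/\chi)^{5n}.$$

Put $\pi_{t+1}=\pi_t/J$. The claimed bound follows from $(1+20n/\chi)^{5nk}\le1.01$. □

We next measure the progress of the method. An index $K$ with $1\le K<k$ is *safe at time $t$* if, with $J=(j_1,\dots,j_K)$,

$$\|A_J^Ty\|\ge\sigma_t\|y\|\quad\text{for all }y\in Y_t, \tag{7a}$$

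$$\operatorname{dist}\big(e_{j_K},\,X_t+\operatorname{span}\{e_{j_1},\dots,e_{j_{K-1}}\}\big)\ge\tfrac12. \tag{7b}$$

Let $\kappa_t$ be the least safe index, and put $\kappa_t=k$ if there is none. Clearly $\kappa_0=1$. The matrix $P_{Y_t}A$ is determined by $H_t$. Hence, for $K<k$, the event $\kappa_t=K$ depends only on $H_t$ and $j_1,\dots,j_K$.

Let $t\le k$, and condition on values of $H_t,j_1,\dots,j_K$ for which $\kappa_t=K<k$. The *tail* consists of the layers $l>K$ and $\varsigma$. Let $\tau$ be its contribution to $x^*$, so that $\|\tau\|\le3\delta^{K+1}$. We change variables so as to separate the tail from everything observed.

By (7a), the equation

$$P_{Y_t}A_J\,c=P_{Y_t}A\tau \tag{8}$$

has a least-norm solution $c\in\mathbb R^K$, and $\|c\|\le\chi\|\tau\|/\sigma_t$. Put $\Delta=\tau-\sum_{l\le K}c_le_{j_l}$ and $\gamma=\chi^2\delta/\sigma_k$. Then

$$P_{Y_t}A\Delta=0,\qquad \max\{\|c\|,\|\Delta\|\}\le\gamma\delta^K,\qquad 4\chi\gamma\le\chi^{-8}\sigma_k. \tag{9}$$

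By (7b), we can fix a vector $u$ orthogonal to $X_t,e_{j_1},\dots,e_{j_{K-1}}$, with $u^Te_{j_K}=1$ and $\|u\|\le2$. Define

$$\theta_l^\circ=\theta_l+c_l\delta^{-l}\quad(l\le K),\qquad x^\circ=\sum_{l\le K}\delta^l\theta_l^\circ e_{j_l},\qquad A^\circ=A+\frac{(A\Delta)u^T}{u^Tx^\circ}. \tag{10}$$

Then $x^*=x^\circ+\Delta$, and both $u^Tx^\circ$ and $u^Tx^*$ are at least $\delta^K/2$. Direct calculation gives

$$A^\circ\in\mathcal A_t,\qquad A^\circ x^\circ=Ax^*,\qquad A=A^\circ-\frac{(A^\circ\Delta)u^T}{u^Tx^*}. \tag{11}$$

Each entry of $A$ and each $\theta_l$ has a prescribed interval in Construction 1. Call $(A^\circ,\theta^\circ)$ *central* if each of its coordinates lies in the corresponding interval, at distance at least $\chi^{-6}/2$ from both ends.

**Lemma 4.** *Let $t\le k$.*

(a) *If $\kappa_t=K<k$, then $\|A-A^\circ\|\le\chi^{-8}\sigma_k$ and $\operatorname{dist}(x^*,X_t)\ge\delta^K/4$.*

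(b) *The probability that $\kappa_t<k$ and $(A^\circ,\theta^\circ)$ is not central is at most $1/k$.*

(c) *Given $H_t,j_1,\dots,j_K$ with $\kappa_t=K<k$, and given a central pair $(A^\circ,\theta^\circ)$, the tail has density between $1/1.1$ and $1.1$ with respect to its original law.*

*Proof*
By (9) and (10), $\|A-A^\circ\|\le4\chi\gamma\le\chi^{-8}\sigma_k$ and $|\theta_l-\theta_l^\circ|\le\gamma$. Also $\operatorname{dist}(x^*,X_t)\ge u^Tx^*/\|u\|$. This proves (a).

The pair is central whenever all entries of $A$ and all $\theta_l$ are at distance at least $\chi^{-6}$ from the ends of their intervals. This fails with probability at most $nN\chi^{-2}+2k\chi^{-6}\le1/k$, which proves (b).

For (c), note that $c$ and $\Delta$ are determined by the tail and the conditioning data. For a fixed tail, $\theta\mapsto\theta^\circ$ is a translation. For fixed $\theta$ as well, $A\mapsto A^\circ$ is an affine bijection of $\mathcal A_t$. Its linear part on $\mathcal L_t$ has determinant

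$$\Big(1+\frac{u^T\Delta}{u^Tx^\circ}\Big)^{n-\dim Y_t}\in\big[(1-4\gamma)^n,(1+4\gamma)^n\big].$$

Write (6) in the variables $A^\circ$, $\theta^\circ$ and the tail. By (11), its last indicator does not depend on the tail. If $(A^\circ,\theta^\circ)$ is central, then (9)–(11) show that every tail gives $A\in\mathcal Q$ and $\theta_1,\dots,\theta_K\in[1,2]$. The only remaining dependence on the tail is through $\pi_t(A)$ and the determinant above. Each varies by a factor of at most $1.01$. □

The next lemma restores (7a) when a subspace gains one dimension.

**Lemma 5.** *Let $A\in\mathcal Q$, $Y\subset Y'\subseteq\mathbb R^n$ and $\dim Y'=\dim Y+1$. Suppose that $\|A_J^Ty\|\ge\sigma\|y\|$ on $Y$, where $0<\sigma\le1$. Then at least $3n$ indices $j$ satisfy $\|A_{(J,j)}^Ty\|\ge\sigma\chi^{-4}\|y\|$ on $Y'$.*

*Proof*
Let $y_0$ be a unit eigenvector for the least eigenvalue of the form $\|A_J^Ty\|^2$ on $Y'$. By the min-max principle, the other eigenvalues are at least $\sigma^2$. By Lemma 1(c), at least $3n$ indices satisfy $|a_j^Ty_0|\ge\chi^{-2}$. Take such an index.

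Write a unit vector of $Y'$ as $y=\alpha y_0+y_1$ with $y_1\perp y_0$. If $\|y_1\|\ge\chi^{-3}/4$, then $\|A_J^Ty\|\ge\sigma\|y_1\|\ge\sigma\chi^{-4}$. Otherwise $|\alpha|\ge3/4$, and

$$|a_j^Ty|\ge\tfrac34\chi^{-2}-\chi\|y_1\|\ge\tfrac12\chi^{-2}\ge\sigma\chi^{-4}.\qquad\square$$

## 4. Lower bounds

**Lemma 6.** *For $t\le k$ we have $\mathbb E\kappa_t\le1+12t$.*

*Proof*
Let $t<k$. We show that $\mathbb E\kappa_{t+1}\le\mathbb E\kappa_t+12$. If $\kappa_t=k$, or if the next query is singular, then $\kappa_{t+1}\le\kappa_t$. In the remaining case, condition on $H_t,j_1,\dots,j_K$ with $\kappa_t=K<k$, and on a central pair $(A^\circ,\theta^\circ)$. Below, "fixed" means determined by these data.

By (11), $A=A^\circ+wu^T$, where $w$ is a scalar multiple of $A^\circ\Delta$. Let $(\bar x,\bar y)$ solve the next query for $A^\circ$. Let $(\Gamma_x(\alpha,\beta),\Gamma_y(\alpha,\beta))$ solve (4) for $A^\circ$. These objects are fixed. If $(x,y)$ solves the query for $A$, then $(x-\bar x,y-\bar y)$ solves (4) for $A^\circ$ with $\alpha=(w^Ty)u$ and $\beta=(u^Tx)w$. Therefore

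$$X_{t+1}\subseteq X^+:=X_t+\operatorname{span}\{\bar x,\Gamma_x(u,0)\}+\Gamma_x(0,\mathbb R^n), \tag{12}$$

$$Y_{t+1}\subseteq Y^++\operatorname{span}\{\Gamma_y(0,A^\circ\Delta)\},\qquad Y^+:=Y_t+\operatorname{span}\{\bar y,\Gamma_y(u,0)\}. \tag{13}$$

The spaces $X^+$ and $Y^+$ are fixed, and $\dim X^+\le t+n+2$.

Since $P_{Y_t}A=P_{Y_t}A^\circ$, equation (8) shows that $A^\circ\Delta$ is a fixed linear function of $A^\circ\tau$. So (13) can be written as

$$Y_{t+1}\subseteq Y^++\operatorname{span}\{v\},\qquad v=\Lambda A^\circ\tau,$$

with a fixed linear map $\Lambda:\mathbb R^n\to(Y^+)^\perp$.

Suppose for the moment that the tail has its original law. We expose its layers in order, in three stages, and stop in any case on reaching layer $k$.

*Stage 1: the direction of $v$.* If $\Lambda=0$, put $\tilde v=0$ and skip this stage. Otherwise let $v_l$ be the contribution of layers $K+1,\dots,l$ to $v$. Stop at the first $l$ with

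$$\|v_l\|\ge\delta^l\|\Lambda\|/(4\chi^2),$$

and put $\tilde v=v_l$. By Lemma 1(c), the vector $z=\delta^l\Lambda a^\circ_{j_l}$ has norm at least $\delta^l\|\Lambda\|\chi^{-2}$ with probability at least $3/4$. For such $z$, the values $\theta_l$ with $\|v_{l-1}+\theta_lz\|<\|z\|/4$ form an interval of length at most $1/2$. Hence each layer ends the stage with conditional probability at least $3/8$. Whatever the later layers are,

$$\|v-\tilde v\|\le3\chi\delta^{l+1}\|\Lambda\|\le12\chi^3\delta\|\tilde v\|. \tag{14}$$

*Stage 2: condition (7a).* The space $\tilde Y=Y^++\operatorname{span}\{\tilde v\}$ arises from $Y_t$ by at most three one-dimensional extensions. Apply Lemma 5 to $A^\circ$ for each extension in turn, and wait for a layer with a suitable index. Each layer succeeds with conditional probability at least $3/4$. The list $J'$ of all indices up to the end of this stage then satisfies

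$$\|(A^\circ_{J'})^T\tilde y\|\ge\sigma_t\chi^{-12}\|\tilde y\|=\chi\sigma_{t+1}\|\tilde y\|\qquad(\tilde y\in\tilde Y).$$

Both $v$ and $\tilde v$ are orthogonal to $Y^+$. By (14), every unit vector $y\in Y_{t+1}$ is within $13\chi^3\delta$ of $\tilde Y$. With Lemma 4(a) this gives

$$\|A_{J'}^Ty\|\ge\chi\sigma_{t+1}(1-13\chi^3\delta)-\sqrt k\,\big(13\chi^4\delta+\chi^{-8}\sigma_k\big)\ge\sigma_{t+1}.$$

Thus (7a) holds at time $t+1$ for $J'$ and for every longer list.

*Stage 3: condition (7b).* Wait for a layer $l$ such that $e_{j_l}$ has distance at least $1/2$ from

$$V_l=X^++\operatorname{span}\{e_{j_1},\dots,e_{j_{l-1}}\}.$$

This space is determined before layer $l$ is exposed, and

$$\sum_j\|P_{V_l}e_j\|^2=\dim V_l\le t+n+k+1\le2n.$$

So at most $8n/3$ of the $4n$ coordinate vectors are closer than $1/2$ to $V_l$. Each layer therefore succeeds with conditional probability at least $1/3$. If this happens at some $l<k$, then $l$ is safe at time $t+1$, by (12) and Stage 2.

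In every case $\kappa_{t+1}-K$ is at most the number of exposed layers. Under the original law of the tail, this number has mean at most

$$\tfrac83+3\cdot\tfrac43+3<10.$$

By Lemma 4(c), its true conditional mean is at most $11$. By Lemma 4(b), non-central pairs contribute at most $k\cdot(1/k)=1$ to $\mathbb E(\kappa_{t+1}-\kappa_t)$. □

Call $x$ a *$\nu$-solution* if it violates no inequality of (3) by more than $\nu$. For such $x$, apply Lemma 1(b) to $v=x-x^*$ and $S=\{j_1,\dots,j_k\}$. We have $|(Av)_i|\le2\nu$ for all $i$, and $v_j\ge-\nu$ outside $S$. Hence, in both versions of the construction,

$$\|x-x^*\|\le4\chi\nu\sqrt n<\delta^k/4. \tag{15}$$

**Theorem 1.** *Let $n$ be sufficiently large and $M\ge1$. On the search version of Construction 1, a randomized method making at most $T$ queries with $M$-diagonal weights outputs a $\nu$-solution with probability at most*

$$\frac{12T+13}{\lfloor(n-1)/2\rfloor}.$$

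*In particular, success with probability $1/2$ requires $T\ge n/50$.*

*Proof*
We may assume that $T<k$ and that exactly $T$ queries are made. Append a query asking for the product of $A$ with the output $x$, so that $x\in X_{T+1}$. If $\kappa_{T+1}<k$, Lemma 4(a) gives $\|x-x^*\|\ge\delta^k/4$. By (15), $x$ is then not a $\nu$-solution. Success therefore implies $\kappa_{T+1}=k$. Lemma 6 and Markov's inequality complete the proof. □

**Theorem 2.** *Let $n$ be sufficiently large and $M\ge1$. Suppose that a randomized method, making at most $T$ queries with $M$-diagonal weights, decides whether (3) is solvable. If it is correct with probability at least $2/3$ on the decision version of Construction 1, then $T\ge n/200$.*

*Proof*
If $\varsigma=1$, the system is solvable. If $\varsigma=-1$ and $j_k\notin\{j_1,\dots,j_{k-1}\}$, then $x^*_{j_k}\le-\delta^k$, and (15) shows that the system is unsolvable. Given any values of the earlier layers, each of these two events has original probability at least $\frac12(1-k/N)\ge7/16$.

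We may assume that $T\le k$. The verdict is a function of $H_T$. Given $\kappa_T<k$ and a central pair, Lemma 4(c) shows that either verdict is wrong with probability at least $(7/16)/1.1>0.39$. By Lemmas 4(b) and 6, the probability of error is at least

$$0.39\Big(1-\frac{12T+2}{k}\Big).$$

For $T<n/200$ and large $n$, this exceeds $1/3$. □

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Let $M\ge1$, and let $\min\{p,q\}$ be sufficiently large. Consider randomized methods with $M$-diagonal weights that, for every system (1) with $A\in\mathbb R^{p\times q}$, decide solvability with probability at least $2/3$. The least number of queries that suffices lies between $c_0\min\{p,q\}$ and $\min\{p,q\}$. The same bounds hold for finding, with probability at least $2/3$, a solution of every solvable system.*

*Proof*
The products $A^Te_i$ reveal $A$ in $p$ queries, and the products $Ae_j$ reveal it in $q$ queries. The system can then be solved without further queries.

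For the lower bound, take $n=\lfloor\min\{p,q/4\}\rfloor$. Enlarge (3) by zero columns, and by zero rows with bounds $-1$ and $1$. We check that a query for the enlarged matrix can be answered with one query for the original matrix.

The query is singular if a zero row belongs to $E$, or if a zero column in $F$ has $d_j=0$. Otherwise a zero column in $E$ is simply dropped. Eliminating the zero rows replaces $W$ by a principal submatrix. Eliminating the remaining zero columns replaces it by a Schur complement. Both operations preserve $D/M\preceq W\preceq MD$, with $D$ restricted to the remaining indices. Theorems 1 and 2 now apply. □

## 5. Concluding remarks

Theorem 3 gives the order of the cost of exact termination in this model. No choice of indicator matrices, acceptance rules or random sketches solves all systems (1) with a sublinear number of solves. The bound applies in particular to methods for nonlinear systems, such as [4, 9], when the constraints are affine and all work on $A$ consists of products and solves of the form (2).

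The result has three restrictions.

1. The accuracy is very high. For $M\le2^{n^3}$ the tolerance satisfies $\nu\ge2^{-8n^5}$, so $O(n^5)$ bits of accuracy already force a linear number of solves. We prove nothing about inverse polynomial accuracy. In particular, we do not decide whether the square root factors in [12, 14] are necessary for randomized methods.
2. The factor $M$ is arbitrary, but it is fixed before the system is chosen. Dense weights with no such bound are not covered.
3. As in [2, 5, 13], the data are real numbers and the answers are exact. The theorems count queries and do not bound the running time of algorithms that read the entries of $A$.
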